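# Dirac Multipliers in State-Constrained Control of the Penrose–Fife Phase-Field Model

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49K20, 49N60, 80A22.

*Keywords.* Optimal control, state constraints, regularity of multipliers, phase-field models.

**Abstract**

We examine how singular the multipliers in the optimality system of Horn, Sokołowski and Sprekels can be. Let the potential be analytic and the state bounds positive, and suppose that the reaction term pushes the order parameter through its upper bound even at the highest admissible temperature. For short horizons and a fixed boundary control, we construct smooth problems in which the constraint on the heat source is inactive and the unique multiplier of the order-parameter constraint is any prescribed finite nonnegative measure on a small piece of a hyperplane. For unrestricted $L^2$ heat sources, we obtain an open set of targets for which this multiplier is a single Dirac mass.

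## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain and $Q=\Omega\times(0,t^*)$. We study the control of the Penrose–Fife system [11]

$$\phi_t=\Delta\phi-s_0'(\phi)+\frac{\phi}{T},\tag{1}$$

$$T_t=-\Delta\Big(\frac1T\Big)+\phi\phi_t+v\tag{2}$$

in $Q$, together with

$$\partial_n\phi=0,\quad \partial_nT+T=w\ \text{ on }\partial\Omega,\qquad \phi(0)=\phi_0,\quad T(0)=T_0 .\tag{3}$$

The heat source $v$ has to keep the temperature $T$ and the order parameter $\phi$ within the bounds

$$K_1\le T\le K_2,\qquad K_3\le\phi\le K_4 .\tag{4}$$

Horn, Sokołowski and Sprekels [9], building on [13], derived an optimality system for this problem under a Slater condition. Its multipliers, $\mu$ for the temperature and $\nu$ for the order parameter, are Borel measures. The signs in (1)–(2) are those used in the linearized equations of [9].

It has since been found that such multipliers are often much better than measures when the control is distributed. Casas, Mateos and Vexler [5] showed this for elliptic equations, where Dirac masses are excluded. Christof and Vexler [6] obtained improved regularity for scalar parabolic equations under a compatibility condition. For systems with bounds on both components, the recent boundary control theory in [4] again works with measures. We ask whether smooth data and a freely variable heat source improve the multipliers of [9].

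We use two hypotheses.

- **(H1)** $0<K_1<K_2$, $0<K_3<K_4$, and $s_0$ is real analytic near $[K_3,K_4]$.
- **(H2)** $K_4/K_2>s_0'(K_4)$.

Hypothesis (H2) holds for $s_0=\phi\log\phi+(1-\phi)\log(1-\phi)$ whenever $K_4\le\frac12$, and for $s_0=\frac14\phi^4-\frac12\phi^2$ whenever $K_4\le1$.

Keeping $w$ fixed, we prove the following.

- Under (H1) and (H2), for short horizons and suitable smooth data, every finite nonnegative measure on a small piece of a hyperplane occurs as the unique $\nu$. The optimal control is smooth and is not restricted by the control constraint. Moreover, $\mu$ can fail to lie in $L^{5/3}$ (Theorem 1).
- In the same setting, but with unrestricted $v\in L^2(Q)$, there is an open set of targets for which $\nu$ is one interior Dirac mass (Theorem 2).
- In the control class of [9], with inactive constraint on $v$, these examples are extremal inside $Q$. One always has $\mu\in L^s$ for $s<5/3$, and under (H2) the positive part $\nu^+$ lives on hypersurfaces. An atom of $\nu^+$ requires both upper bounds to be active at the same point, and it is impossible if the inequality in (H2) is strictly reversed (Theorem 3).

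Some of the ideas have predecessors. When control bounds are present, the theorem of [5] needs a hypothesis linking them to the state bounds. Condition (H2) is the failure of a link of this kind, with a second state in the role of the control. Atoms at touch points of higher-order state constraints are classical for ordinary differential equations (see [2]). By Theorem 3, the higher order alone does not produce them in the class of [9]. We parametrize trajectories by $\phi$, as in the flatness approach [7], and the proof of stability is in the spirit of Bernis' energy method for higher-order equations [1].

Section 2 formulates the control problems. Section 3 constructs a reference state, and Section 4 shows that a hot target saturates the temperature bound. The theorems are proved in Section 5.

## 2 The Optimal Control Problem

We assume (H1) throughout. The symbols $\|\cdot\|$ and $\|\cdot\|_p$ denote the norms of $L^2$ and $L^p$, and integrals without a domain extend over $Q$. Standard linear parabolic estimates [10] are used freely. For arbitrary weights $\alpha_1,\alpha_2,\alpha_3>0$, the cost is

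$$J=\frac{\alpha_1}2\|\phi(t^*)-\hat\phi\|^2+\frac{\alpha_2}2\|T-\hat T\|^2+\frac{\alpha_3}2\|v\|^2 .$$

Let $V_{\rm ad}$ be a closed, convex and bounded subset of $V=H^2(0,t^*;L^2(\Omega))\cap H^1(0,t^*;H^2(\Omega))$.

**Problem (CP).** Minimize $J$ subject to (1)–(4) and $v\in V_{\rm ad}$.

This is the problem of [9] with admissible set $V_{\rm ad}\times\{w\}$. As there, the data are regular and compatible, and admissible temperatures belong to $C([0,t^*];H^3)\cap C^1([0,t^*];H^1)$.

**Problem (CP₀).** Minimize $J$ subject to (1)–(4), with $v\in L^2(Q)$ and $T\in H^{2,1}(Q)$.

It is convenient to take $T$ as the unknown. Let $\mathcal T$ be the convex set of all $T\in H^{2,1}(Q)$ that satisfy $K_1\le T\le K_2$ and the conditions on $T$ in (3). We modify $s_0$ away from $[K_3,K_4]$ so that $s_0\in C_c^\infty(\mathbb R)$. Each $T\in\mathcal T$ then determines $\phi$ through (1), with a uniform bound in $W^{2,1}_p(Q)$ for every $p<\infty$. It also determines

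$$u=\frac1T,\qquad y=-T^2u_t+\Delta u,\qquad \ell=-\phi\phi_t,\qquad v=y+\ell .$$

Bars, tildes and indices on $T$ or $u$ carry over to these quantities. We call $T$ *feasible* if $K_3\le\phi\le K_4$.

For $T,\tilde T\in\mathcal T$, the differences $\xi=u-\tilde u$ and $\psi=\phi-\tilde\phi$ satisfy

$$\psi_t-\Delta\psi=\kappa\psi+\phi\xi,\qquad |\kappa|\le C,\tag{5}$$

with zero initial and Neumann data. Since $\ell-\tilde\ell=-\phi\psi_t-\psi\tilde\phi_t$, we obtain

$$\|\psi\|_{H^{2,1}}+\sup_t\|\psi(t)\|+\|\ell-\tilde\ell\|\le C\|\xi\|,\qquad \|\psi\|_\infty\le C\|\xi\|_4\le C\|\xi\|^{1/2}.\tag{6}$$

The space $H^{2,1}\cap L^\infty$ is a Banach algebra, and $\phi$, $v$, $J$ depend differentiably on $T$ in this space. Put

$$L=\partial_t-\Delta-u+s_0''(\phi).$$

The derivative $\psi_\theta$ of $\phi$ in a direction $\theta$ solves $L\psi_\theta=-\phi u^2\theta$ with zero initial and Neumann data. The derivative of $v$ is $h_\theta=\theta_t-\Delta(u^2\theta)-(\phi\psi_\theta)_t$. Thus

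$$J'(T)\theta=\alpha_1\int_\Omega(\phi(t^*)-\hat\phi)\psi_\theta(t^*)+\alpha_2\int(T-\hat T)\theta+\alpha_3\int vh_\theta .$$

Multipliers are measures on $\overline Q$ such that $\mu^-,\mu^+,\nu^-,\nu^+$ are supported in $\{T=K_1\}$, $\{T=K_2\}$, $\{\phi=K_3\}$, $\{\phi=K_4\}$, respectively. If $v$ is interior to $V_{\rm ad}$, the optimality system of [9], with the adjoint state eliminated, states that

$$J'(T)\theta+\int\theta\,d\mu+\int\psi_\theta\,d\nu=0\tag{7}$$

for all solutions $(\psi_\theta,\theta)$ of the linearized problem with source $h_\theta\in V$. The Slater condition (S) asks for such a solution with $v+h_\theta\in V_{\rm ad}$ for which $(\phi+\psi_\theta,T+\theta)$ satisfies (4) strictly on $\overline Q$.

**Remarks:**

- The map $h_\theta\mapsto\theta$ is bounded from $L^4$ to $W^{2,1}_4\subset C(\overline Q)$, and $V$ is dense in $L^4$. Hence (7) holds for every $\theta\in C_c^\infty(Q)$.
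- Elements of $\mathcal T$ need not be continuous. In (CP₀) we therefore keep the temperature bounds explicit. A measure $\nu$ with the above support properties is called a multiplier for (CP₀) if

$$J'(T)\theta+\int\psi_\theta\,d\nu\ge0\qquad\forall\,\theta\in\mathcal T-T.\tag{8}$$

## 3 A Reference State

We may assume that $0\in\Omega$. Let $z_0=(0,t^*/2)$, $r=t^*/4$ and $\Pi=\{x_1=0\}\subset\mathbb R^4$. By $B_\rho$ we denote the Euclidean ball in $\mathbb R^4$ with centre $z_0$ and radius $\rho$.

**Proposition 1** *Assume (H2). For every sufficiently small $t^*$, and for each of the cases (a), (b) below, there are smooth data $\phi_0,T_0,w$ and a solution $(\bar\phi,\bar T,\bar v)\in C^\infty(\overline Q)^3$ of (1)–(3) with the following properties.*

1. *$K_1<\bar T\le K_2$ and $K_3<\bar\phi\le K_4$ on $\overline Q$, and $\{\bar T=K_2\}=\overline B_r$.*
2. *In case (a), $\{\bar\phi=K_4\}=\Pi\cap\overline B_r$. In case (b), $\{\bar\phi=K_4\}=\{z_0\}$, and the space-time Hessian of $\bar\phi$ at $z_0$ is negative definite.*
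3. *Near $\partial\Omega$, the functions $\bar\phi$ and $\bar T=w$ depend only on $t$, and $\bar v=0$. Moreover, $\bar v(t^*)=0$.*
4. *$\|\bar\phi_t\|_\infty+\|\bar T_t\|_\infty+\|\Delta\bar v\|_\infty+\int_0^{t^*}\|\bar v_t(t)\|_\infty\,dt\le C$, with $C$ independent of $t^*$.*

**Proof:** We shift time so that $z_0=0$ and $|t|\le\tau=t^*/2$. Every smooth positive function $\phi$ solves (1) with $1/T$ equal to

$$U[\phi]=\frac{\phi_t-\Delta\phi+s_0'(\phi)}{\phi},$$

provided this is positive, and (2) then defines $v$. So it suffices to construct $\bar\phi$. Write $F(\phi)=\phi/K_2-s_0'(\phi)$.

*Step 1: A local solution.* Let $\varepsilon=0$ in case (a) and $\varepsilon=F(K_4)/8$ in case (b). The Cauchy–Kovalevskaya theorem gives an analytic solution near the origin of

$$\Phi_t-\Delta\Phi=F(\Phi),\qquad \Phi|_\Pi=K_4-\varepsilon(x_2^2+x_3^2+t^2),\qquad \Phi_{x_1}|_\Pi=0 .$$

By (H2), $\Phi_{x_1x_1}(0)=4\varepsilon-F(K_4)<0$. Hence, near the origin and for some $c>0$,

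$$\Phi\le K_4-cx_1^2-\varepsilon(x_2^2+x_3^2+t^2).$$

Let $\gamma(s)=e^{-1/s}$ for $s>0$ and $\gamma(s)=0$ otherwise. Put $\phi_{\rm I}=\Phi-\gamma(s)$ with $s=|x|^2+t^2-r^2$. Then

$$\phi_{\rm I}\big(U[\phi_{\rm I}]-1/K_2\big)=(6-2t)\gamma'+4|x|^2\gamma''+F(\Phi)-F(\Phi-\gamma).$$

For $0<s\le\frac12$ we have $\gamma'=\gamma/s^2$ and $\gamma''\ge0$. Near the origin the right-hand side is therefore small, and it is positive exactly where $s>0$.

We can thus fix $R>0$ with $\{|x|\le R\}\subset\Omega$ such that, for all $r\in[0,R/4]$, we have $\phi_{\rm I}>K_3$ and $U[\phi_{\rm I}]=1/K_2$ on $\overline B_r$, while on $\overline B_R\setminus\overline B_r$ the function $\phi=\phi_{\rm I}$ satisfies

$$K_3<\phi<K_4,\qquad 1/K_2<U[\phi]<1/K_1.\tag{9}$$

*Step 2: Extension to $\Omega$.* Let $(\phi^\circ(t),T^\circ(t))$ be the spatially constant solution of (1)–(2) with $v=0$ that passes through the centre of the box (4) at $t=0$. Take a cutoff $\beta(x)\in[0,1]$ which equals $1$ for $|x|\le R/2$ and $0$ for $|x|\ge3R/4$. Set

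$$\phi_{\rm II}=\beta\phi_{\rm I}+(1-\beta)\phi^\circ+t\,a(x).$$

At $t=0$, the last term adds $a/\phi_{\rm II}$ to $U$. Hence there is a smooth $a$, supported in the shell $R/2\le|x|\le3R/4$, for which

$$U[\phi_{\rm II}]=\beta U[\phi_{\rm I}]+(1-\beta)U[\phi^\circ]\quad\text{at }t=0 .$$

Then $\phi_{\rm II}$ satisfies (9) on the shell at $t=0$. All derivatives of $\phi_{\rm II}$ depend continuously on $r\in[0,R/4]$. By compactness, (9) holds for $|x|\ge R/2$ and $|t|\le\tau_0$, where $\tau_0\le R/2$ is independent of $r$.

Now let $\tau\le\tau_0$, $r=\tau/2$ and $w=T^\circ$. All assertions hold for $\phi_{\rm II}$, except that its control $v_{\rm II}$ need not vanish at $t=\tau$.

*Step 3: The final time.* Choose $\omega\in C_c^\infty(-1,1)$ with $\omega(s)=s^2/2$ near $0$, and put

$$\bar\phi=\phi_{\rm II}+\delta^2\omega\Big(\frac{t-\tau}\delta\Big)b(x),\qquad b=\big(\phi_{\rm II}U[\phi_{\rm II}]^2v_{\rm II}\big)\big|_{t=\tau}\in C_c^\infty(\Omega).$$

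At $t=\tau$, this leaves $\phi$, $\phi_t$, $u$ unchanged and adds $b/\phi$ to $u_t$. Therefore $\bar v(\tau)=0$.

The changes in $\phi$ and $u$ are $O(\delta)$ and occur only for $t\ge\tau-\delta$. Properties 1 and 2 thus survive for small $\delta$. Finally, $\bar\phi,\bar\phi_t,\bar\phi_{tt}$ and their spatial derivatives are bounded independently of $\tau$ and $\delta$. The derivative $\bar\phi_{ttt}$ is $O(1/\delta)$ on an interval of length $\delta$ and bounded elsewhere. This gives property 4. □

**Proposition 2** *For the data of Proposition 1 and small $t^*$, every $T\in\mathcal T$ satisfies*

$$\|u-\bar u\|_{H^{2,1}}\le C\|v-\bar v\|,\qquad \|u-\bar u\|\le Ct^*\|v-\bar v\|,$$

*with $C$ independent of $t^*$.*

**Proof:** By property 4, the first constant in (6) is independent of $t^*\le 1$ when $\tilde T=\bar T$. The function $\xi=u-\bar u$ satisfies

$$-T^2\xi_t+\Delta\xi=f:=v-\bar v-(\ell-\bar\ell)+(T^2-\bar T^2)\bar u_t,\qquad \partial_n\xi=-\xi-w\xi^2,$$

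and $\|f\|\le\|v-\bar v\|+C\|\xi\|$. On the boundary we have $w\xi=wu-1>-1$, so that

$$\mathcal E(t):=\frac12\|\nabla\xi(t)\|^2+\int_{\partial\Omega}\Big(\frac{\xi^2}2+\frac{w\xi^3}3\Big)\ge\frac12\|\nabla\xi(t)\|^2+\frac16\int_{\partial\Omega}\xi^2 .$$

Testing with $-\xi_t$, which is justified by difference quotients in time, yields

$$K_1^2\int_0^t\|\xi_t\|^2+\mathcal E(t)\le\int_0^t\|f\|\,\|\xi_t\|+C\int_0^t\mathcal E .$$

Gronwall's lemma and elliptic regularity give $\|\xi\|_{H^{2,1}}\le C\|f\|$. Since $\|\xi\|\le t^*\|\xi_t\|$, both assertions follow by absorption. □

## 4 Saturation of the Temperature Bound

To show that a Dirac mass is stable, we need the equality $T=K_2$ to persist on a full neighbourhood of $z_0$. The optimality condition for $T$ is a nonlocal variational inequality of fourth order in space, so we use energy estimates in place of a maximum principle.

In this section the data, the weights and a ball $B_{2\sigma}\Subset Q$ with $\sigma\le1$ are fixed. We write $\eta=u-1/K_2\ge0$.

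**Proposition 3** *For every $N>0$ there exist $M_0,\varepsilon_0>0$ with the following property. Suppose that $T\in\mathcal T$ and*

$$\|v\|+\|\hat\phi\|\le N,\qquad \|\eta\|_{H^{2,1}(B_{2\sigma})}\le\varepsilon_0,\qquad \hat T\ge K_2+M_0\ \text{ on }B_{2\sigma}.$$

*Suppose also that $J(T)\le J(\tilde T)$ whenever $\tilde u=u-\zeta\eta$ with $\zeta\in C_c^\infty(B_{2\sigma};[0,1])$. Then $T=K_2$ a.e. in $B_\sigma$.*

**Proof:** All constants below are independent of $\hat T$, $M_0$ and $j$.

*Step 1: The nonlocal terms.* Let $\xi=u-\tilde u$ be supported in $B_{\rho-d}$, where $0<d<\rho\le2\sigma$, and put $\psi=\phi-\tilde\phi$. We claim that for $f\in L^2(Q)\cap C^2(\overline B_\rho)$,

$$\Big|\int f(v-\tilde v)\Big|\le Cd^{-5}\big(\|f\|+\|f\|_{C^2(B_\rho)}\big)\|\xi\|_1,\qquad \|\psi(t^*)\|\le C\|\xi\|_1 .\tag{10}$$

By (5) and the Gaussian bound for the Neumann heat kernel, $\|\psi\|_1+\|\psi(t^*)\|\le C\|\xi\|_1$. The same bound gives $|\psi|\le Cd^{-3}\|\xi\|_1$ outside $B_{\rho-3d/4}$. The local $L^2$ estimate for (5) then yields

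$$\|\psi_t\|_{L^2(Q\setminus B_{\rho-d/2})}\le Cd^{-5}\|\xi\|_1 .$$

We have

$$v-\tilde v=(T-\tilde T)_t+\Delta\xi-\tfrac12\big((\phi+\tilde\phi)\psi\big)_t.$$

In the first two terms we move the derivatives onto $f$. For the third, we split $f$ with a cutoff that is supported in $B_\rho$ and equals $1$ on $B_{\rho-d/2}$. In the inner part we integrate by parts in $t$ and use the bound for $\|\psi\|_1$. In the outer part we use the bounds for $|\psi|$ and $\psi_t$ just obtained. This proves (10).

*Step 2: Comparison states.* Let $\rho_j=\sigma(1+2^{-j})$ and $B^j=B_{\rho_j}$. Define

$$e_j=\int_{B^j}\big(\eta_t^2+|\Delta\eta|^2+|\nabla\eta|^2+\eta^2+\eta\big),\qquad n_j=\|\eta\|_{L^2(B^j)} .$$

We may assume $e_0\le1$. Take $\chi_j\in C_c^\infty(B^j;[0,1])$, equal to $1$ on $B^{j+1}$, with first and second derivatives bounded by $C4^j$. Put $u_j=u-\chi_j\eta$. By (6) and the definition of $y$,

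$$\|\ell-\ell_j\|\le Cn_j,\qquad \|y-y_j\|\le C^{j+1}e_j^{1/2}.\tag{11}$$

On $B^{j+1}$ we have $y_j=0$, and $\phi_j$ is a bounded solution of $\phi_t-\Delta\phi=F(\phi)$ there. Interior estimates and parabolic scaling give $\|v_j\|_{C^3(B^{j+2})}\le C^{j+1}$.

Set $f_0=v_0$ and $f_i=v_i-v_{i-1}$. On balls in $\mathbb R^4$ one has $\|f\|_{C^2}\le C\|f\|_{C^3}^{4/5}\|f\|_{L^2}^{1/5}$. Together with (11), this yields

$$\|f_0\|+\|f_0\|_{C^2(B^2)}\le C,\qquad \|f_i\|+\|f_i\|_{C^2(B^{i+2})}\le C^ie_{i-1}^{1/10}\quad(i\ge1).$$

If $\xi$ is supported in $B^{j+3}$, we apply (10) to $f_0,\dots,f_j$ and sum. For some $C_1\ge1$, this gives

$$\Big|\int v_j(v-\tilde v)\Big|\le A_j\|\xi\|_1,\qquad A_j=C_1+\sum_{i=1}^jC_1^ie_{i-1}^{1/10}.\tag{12}$$

*Step 3: A recursive inequality.* We show that, for a suitable $M_0$ and some $C_2\ge1$,

$$A_j\le C_1+1\quad\Longrightarrow\quad e_{j+4}\le C_2^{j+1}e_j^{7/6}.\tag{13}$$

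Let $\rho_{j+4}\le\rho<s\le\rho_{j+3}$. Take a cutoff $\zeta\in C_c^\infty(B_s;[0,1])$, equal to $1$ on $B_\rho$, with first and second derivatives bounded by $C(s-\rho)^{-2}$. Put $\xi=\zeta\eta$ and $\tilde u=u-\xi$.

Since $\tilde T-T=T\tilde T\xi$, the two tracking terms contribute at least $(\alpha_2K_1^2M_0-C)\|\xi\|_1$ to $J(T)-J(\tilde T)$. For the control term we write

$$\|v\|^2-\|\tilde v\|^2=\|v-v_j\|^2-\|\tilde v-v_j\|^2+2\int v_j(v-\tilde v).$$

We have $y_j=0$ in $B_s$, $y=\tilde y$ outside $B_s$, and $\|\tilde\ell-\ell_j\|\le Cn_j$. By (11) and Young's inequality,

$$\|v-v_j\|^2-\|\tilde v-v_j\|^2\ge\int_{B_s}(y^2-2\tilde y^2)-C^{j+1}n_je_j^{1/2}.$$

We now fix $M_0$ so large that $\alpha_2K_1^2M_0-C\ge\alpha_3(C_1+2)$. If $A_j\le C_1+1$, then (12) and $J(T)\le J(\tilde T)$ imply

$$\int_{B_s}y^2+\int_{B_\rho}\eta\le2\int_{B_s}\tilde y^2+C^{j+1}n_je_j^{1/2}.\tag{14}$$

Put $D=\eta_t^2+|\Delta\eta|^2$ and $m_j=\int_{B^{j+3}}(\eta^2+|\nabla\eta|^2)$. The identity

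$$\int\chi_j|\nabla\eta|^2=-\int\chi_j\eta\Delta\eta+\frac12\int\eta^2\Delta\chi_j$$

shows that $m_j\le C^{j+1}n_je_j^{1/2}$. Because $\xi$ has compact support, $\int\xi_t\Delta\xi=0$, and so

$$\int u^2(-T^2\xi_t+\Delta\xi)^2=\int\big(T^2\xi_t^2+u^2|\Delta\xi|^2\big).$$

This identity and the product rule give

$$\int_{B_\rho}D\le C\int_{B_s}y^2+\frac{Cm_j}{(s-\rho)^4},\qquad \int_{B_s}\tilde y^2\le C\int_{B_s\setminus B_\rho}D+\frac{Cm_j}{(s-\rho)^4}.$$

For $E(\rho)=\int_{B_\rho}(D+\eta)$, we conclude from (14) that

$$E(\rho)\le C\big(E(s)-E(\rho)\big)+C^{j+1}(s-\rho)^{-4}n_je_j^{1/2}.$$

We use the following iteration lemma [8, Lemma V.3.1]. If a bounded function $E\ge0$ satisfies $E(\rho)\le\vartheta E(s)+A(s-\rho)^{-4}$ for $a\le\rho<s\le b$, with $0\le\vartheta<1$, then $E(a)\le C(\vartheta)A(b-a)^{-4}$. Taking $\vartheta=C/(C+1)$, we obtain

$$e_{j+4}\le E(\rho_{j+4})+m_j\le C^{j+1}n_je_j^{1/2}.$$

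Nash's inequality in four variables gives $n_j\le C\|\eta\|_{H^1(B^j)}^{2/3}\|\eta\|_{L^1(B^j)}^{1/3}\le Ce_j^{2/3}$. This proves (13).

*Step 4: Iteration.* Let $\Gamma=\max\{(2C_1)^{10},C_2^6\}$. Choose $\varepsilon>0$ with $2C_1\varepsilon^{1/10}\le1$ and $C_2\varepsilon^{1/6}\le\Gamma^{-4}$. Then choose $\varepsilon_0$ so small that $e_0\le\varepsilon\Gamma^{-3}$.

The bound $e_i\le\varepsilon\Gamma^{-i}$ holds for $i\le3$. If it holds for $i\le j+3$, then $A_j\le C_1+2C_1\varepsilon^{1/10}\le C_1+1$, and (13) gives

$$e_{j+4}\le C_2\varepsilon^{7/6}\Gamma^{-j}\le\varepsilon\Gamma^{-j-4}.$$

Hence $e_j\to0$, and $\eta=0$ in $B_\sigma$. □

## 5 Singularities of the Multipliers

**Theorem 1** *Assume (H1) and (H2), let $t^*$ be sufficiently small, and take the data of Proposition 1. Let the weights $\alpha_i>0$ be arbitrary, and let $V_{\rm ad}$ contain $\bar v$ in its interior. In case (a), let $\nu$ be any finite nonnegative measure on $\Pi\cap\overline B_{r/2}$. In case (b), let $\nu=\delta_{z_0}$. Then there are targets $\hat\phi\in C^\infty(\overline\Omega)$ and $\hat T\in C^\infty(\overline Q)$ for which the following holds.*

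1. *The control $\bar v$ is the unique solution of both (CP) and (CP₀). Indeed, all feasible $T$ satisfy*
$$J(T)\ge J(\bar T)+\frac{\alpha_3}4\|v-\bar v\|^2.\tag{15}$$
2. *Condition (S) holds, and (CP) has exactly one pair of multipliers. Its second component is the prescribed $\nu$.*
3. *If $\nu=\delta_{z_0}$, then $\mu\notin L^{5/3}(Q)$.*

**Proof:** Here $L$ is taken at the reference state, and $L^*$ is its formal adjoint. The constants in Steps 1 and 2 do not depend on $t^*$, $\nu$ or the weights.

*Step 1: The targets.* Let $q_0$ and $q$ solve the backward problems

$$L^*q_0=\bar\phi\bar v_t,\qquad L^*q=\nu,$$

with zero final and Neumann data. The source of $q_0$ vanishes near $\partial\Omega$, so $q_0\in C^\infty(\overline Q)$. Property 4 of Proposition 1 gives $\|q_0\|_\infty\le C$.

The function $q$ is nonnegative, lies in $L^s$ for $s<5/3$, and is smooth on $\overline Q\setminus\operatorname{supp}\nu$. For $Y\in W^{2,1}_4$ with zero initial and Neumann data, it satisfies

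$$\int Y\,d\nu=\int q\,LY.\tag{16}$$

Fix $M\ge0$, and take $\chi\in C_c^\infty(B_r;[0,1])$ equal to $1$ near $\overline B_{r/2}$. Define the smooth functions

$$g_0=-\bar v_t-\bar u^2(\Delta\bar v+\bar\phi q_0),\qquad G=(1-\chi)\bar\phi\bar u^2q-M\chi,$$

and set

$$\hat\phi=\bar\phi(t^*),\qquad \hat T=\bar T+(\alpha_3g_0-G)/\alpha_2.\tag{17}$$

*Step 2: Global optimality.* Let $T$ be feasible, and put $\theta=T-\bar T$, $\xi=u-\bar u$, $\psi=\phi-\bar\phi$. Then

$$\bar u^2\theta=-\xi+T\xi^2,\qquad L\psi=\bar\phi\xi+\varrho,\qquad |\varrho|\le|\psi\xi|+C\psi^2,\tag{18}$$

and $v-\bar v=\theta_t+\Delta\xi-(\bar\phi\psi+\frac12\psi^2)_t$. We multiply the last identity by $\bar v$ and integrate by parts. By property 3 there are no boundary terms. Using $\int\bar\phi\bar v_t\psi=\int q_0L\psi$, we find

$$\int\bar v(v-\bar v)=\int g_0\theta+\mathcal R,\qquad \mathcal R=\int\Big[(\Delta\bar v+\bar\phi q_0)T\xi^2+q_0\varrho+\tfrac12\bar v_t\psi^2\Big].$$

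Property 4, estimate (6) and Proposition 2 give $|\mathcal R|\le C\|\xi\|^2\le\frac14\|v-\bar v\|^2$ for small $t^*$. Therefore

$$J(T)-J(\bar T)\ge\frac{\alpha_3}4\|v-\bar v\|^2+\int G\theta .$$

It remains to show that $\int G\theta\ge0$. Since $\psi\le0$ on $\operatorname{supp}\nu$, identity (16) gives $\int q(\bar\phi\xi+\varrho)\le0$. On $\operatorname{supp}\chi$ we have $\theta\le0$ and $0\le\xi\le u$, and hence $\xi\ge T\xi^2$. With (18), it follows that

$$\begin{aligned}\int G\theta&\ge\int(1-\chi)\bar\phi q(-\xi+T\xi^2)+\int q(\bar\phi\xi+\varrho)\\ &\ge\int q(\bar\phi T\xi^2+\varrho)\ \ge\ \int q\Big(\frac{K_1K_3}2\xi^2-C\psi^2\Big).\end{aligned}\tag{19}$$

By (5), $L(\psi^2)\le C_3\psi^2+\xi^2$ for some $C_3>0$. The nonnegative function $Y=(t^*-t)e^{-C_3t}\psi^2$ thus satisfies

$$LY\le e^{-C_3t}(t^*\xi^2-\psi^2).$$

Inserting $Y$ into (16), we get $\int q\psi^2\le t^*e^{C_3t^*}\int q\xi^2$. For small $t^*$, the right-hand side of (19) is therefore nonnegative. This proves (15).

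*Step 3: Existence of multipliers, and condition (S).* The same integrations by parts show that $J'(\bar T)\theta=\int G\theta$ for all directions with $\theta(0)=0$. By (16), $\int\psi_\theta\,d\nu=-\int\bar\phi\bar u^2q\theta$. Hence (7) holds with

$$\mu=\chi(\bar\phi\bar u^2q+M),$$

which is nonnegative and supported in $\{\bar T=K_2\}$.

If $\nu=\delta_{z_0}$, then $q(x,t^*/2-s)\ge cs^{-3/2}$ for $|x|^2\le s$ and small $s>0$. This gives assertion 3.

Every $\psi\in C_c^\infty(Q)$ equals $\psi_\theta$ for

$$\theta=-L\psi/(\bar\phi\bar u^2),\tag{20}$$

and then $h_\theta\in C_c^\infty(Q)$. Choose $\psi$ equal to $-e^{-\Lambda t}$ near $\overline B_r$. For large $\Lambda$, both $\psi$ and $\theta$ are negative on $\overline B_r$. All constraints are strict outside $\overline B_r$, so a small multiple of this direction verifies (S).

*Step 4: Uniqueness.* Let $(\mu',\nu')$ be the difference of two pairs of multipliers, and put $\pi=\mu'/(\bar\phi\bar u^2)$. Then $\pi$ is supported in $\overline B_r$, and $\nu'$ in $\Pi\cap\overline B_r$. Testing with (20) gives

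$$\int L\psi\,d\pi=\int\psi\,d\nu'\qquad\forall\,\psi\in C_c^\infty(Q).\tag{21}$$

Thus $\pi$ is a smooth solution of $L^*\pi=0$ in $Q\setminus\Pi$.

We apply unique continuation [12]: if $\mathcal D$ is a domain, a solution in $\mathcal D\times(0,t^*)$ that vanishes on $\mathcal D'\times(0,t^*)$ for a nonempty open $\mathcal D'\subset\mathcal D$ vanishes identically. With $\mathcal D=\{|x|<2r,\ \pm x_1>0\}$, this shows that $\pi$ is supported in $\Pi$.

Now take $\psi=x_1^2\zeta$ in (21). It follows that $\int\zeta\,d\pi=0$ for every test function $\zeta$. So $\pi=0$, and then $\nu'=0$. □

The targets (17) were fitted to the reference state. We show next that the Dirac mass does not depend on an exact fit.

**Theorem 2** *In case (b) of Theorem 1, take the targets (17) with $M$ sufficiently large. There is $\varepsilon>0$ such that the following holds whenever $\|g_1\|_{L^2(\Omega)}+\|g_2\|_{L^\infty(Q)}<\varepsilon$.*

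*Problem (CP₀) with targets $\hat\phi+g_1$, $\hat T+g_2$ has a global solution. Every global solution has exactly one multiplier in the sense of (8), and this multiplier is*

$$\nu=m\,\delta_z,\qquad m>0,\quad z\in Q.$$

*Moreover, $(m,z)\to(1,z_0)$ as $(g_1,g_2)\to0$.*

**Proof:** Denote the perturbed cost by $J_g$. Apply Proposition 3 with $\sigma=r/4$ and $N=\|\bar v\|+\|\hat\phi\|+1$. On $B_{2\sigma}$ we have $\hat T=K_2+(\alpha_3g_0+M)/\alpha_2$. We take $M$ so large that $\hat T\ge K_2+M_0+1$ there.

*Step 1: Convergence of the solutions.* By Proposition 2, minimizing sequences are bounded in $H^{2,1}\cap L^\infty$. Weak compactness, (6) and lower semicontinuity give a solution. For any solution $T$, inequality (15) and $J_g(T)\le J_g(\bar T)$ yield

$$\frac{\alpha_3}4\|v-\bar v\|^2\le\alpha_1\int_\Omega g_1(\phi-\bar\phi)(t^*)+\alpha_2\int g_2(T-\bar T)\le C\varepsilon\|v-\bar v\| .$$

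Consequently,

$$\|v-\bar v\|+\|u-\bar u\|_{H^{2,1}}\le C\varepsilon,\qquad \|\phi-\bar\phi\|_\infty\le C\varepsilon^{1/2}.\tag{22}$$

*Step 2: The contact set.* Let $\tilde u=u-\zeta\eta$ be as in Proposition 3. By (5) and the maximum principle, $\tilde\phi\le\phi\le K_4$. Since $|\tilde u-\bar u|\le|u-\bar u|$, estimate (6) gives $\tilde\phi\ge\bar\phi-C\varepsilon^{1/2}>K_3$. So $\tilde T$ is feasible, and Proposition 3 shows that $T=K_2$ in $B_\sigma$ for small $\varepsilon$.

It follows that $\phi_t-\Delta\phi=F(\phi)$ in $B_\sigma$. Interior estimates and (22) imply $\phi\to\bar\phi$ in $C^2(\overline B_{\sigma/2})$ as $\varepsilon\to0$, including time derivatives. Therefore $\phi$ is strictly concave on a fixed ball around $z_0$, and $\phi<K_4$ outside this ball. Also $\phi>K_3$ everywhere. The contact set of $\phi$ thus contains at most one point $z$, and such points tend to $z_0$.

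*Step 3: The multiplier.* Fix a nonzero $\zeta_0\in C_c^\infty(\Omega\times(0,t^*/4);[0,1])$, and put

$$\theta_T=\zeta_0\,\frac{(K_2-T)(T-K_1)}{K_2-K_1}.$$

Both $T+\theta_T$ and $T-\theta_T$ belong to $\mathcal T$. Let $\psi_T$ and $h_T$ be the derivatives of $\phi$ and $v$ at $T$ in this direction.

By (22), $\psi_T\to\psi_{\bar T}$ uniformly. The functions $h_T$ are bounded in $L^2$ and converge to $h_{\bar T}$ in distributions, hence weakly in $L^2$. Since $v\to\bar v$ strongly, we obtain

$$J_g'(T)\theta_T\to J'(\bar T)\theta_{\bar T}=-\psi_{\bar T}(z_0)>0.\tag{23}$$

Here the equality is (7), and the sign follows from the strong maximum principle.

For small $s>0$, the function $\phi+s\psi_T$ lies strictly between $K_3$ and $K_4$ on $\overline Q$. We use the multiplier rule [3, Theorem 5.2]. It provides a Lagrange multiplier at a minimizer of a differentiable functional over a convex set, subject to a differentiable constraint with values in a second convex set, whenever the linearized constraint maps some point of the first set into the interior of the second. Hence a measure $\nu$ satisfying (8) exists.

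For any such $\nu$, the directions $\pm\theta_T$ give $J_g'(T)\theta_T+\int\psi_T\,d\nu=0$. By (23), $\nu\ne0$. So the contact point $z$ exists, and $\nu=m\delta_z$ with the uniquely determined mass

$$m=-\frac{J_g'(T)\theta_T}{\psi_T(z)}\longrightarrow1 .\qquad\square$$

Finally, we return to (CP) and show that the exponent $5/3$, the hypersurface and the threshold (H2) in Theorem 1 are dictated by the problem.

**Theorem 3** *Assume (H1), and let the horizon and the data of (CP) be arbitrary. Let $v$ be a solution in the interior of $V_{\rm ad}$, with multipliers $(\mu,\nu)$.*

1. *The restriction of $\mu$ to $Q$ belongs to $L^s(Q)$ for every $s<5/3$.*
2. *If (H2) holds, then $Q\cap\operatorname{supp}\nu^+$ is locally contained in a $C^1$ hypersurface.*
3. *If $\nu^+$ has an atom at $z\in Q$, then $T(z)=K_2$ and $K_4/K_2\ge s_0'(K_4)$.*

**Proof:** Since $v_t,\Delta v\in L^2(Q)$, integration by parts shows that

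$$|J'(T)\theta|\le C\|\theta\|\qquad\forall\,\theta\in C_c^\infty(Q).\tag{24}$$

For $p>5/2$ we also have $\|\psi_\theta\|_\infty\le C\|\theta\|_p$. By (7), $|\int\theta\,d\mu|\le C\|\theta\|_p$, which is assertion 1.

The regularity of admissible temperatures implies that $T$ and $\nabla T$ are Hölder continuous. By Schauder's estimates, $\phi$ and $\nabla\phi$ are of class $C^1$ in $(x,t)$ in $Q$. At a point $z\in Q$ with $\phi(z)=K_4$ we have $\phi_t=0$ and $\nabla\phi=0$, and so

$$0\le-\Delta\phi(z)=\frac{K_4}{T(z)}-s_0'(K_4).\tag{25}$$

Under (H2), the right-hand side is positive, so $\phi_{x_ix_i}(z)<0$ for some $i$. Near $z$, the contact set then lies in the $C^1$ hypersurface $\{\phi_{x_i}=0\}$. This is assertion 2.

For assertion 3, suppose that $\phi(z)=K_4$ and $T(z)<K_2$. Let $0\le\theta\le1$ be a test function equal to $1$ on $z+\{|x|<\rho,\ |t|<\rho^2\}$ and supported in the corresponding cylinder of radius $2\rho$. For small $\rho$, we have $\int\theta\,d\mu\le0$.

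The maximum principle and heat kernel bounds give $\psi_\theta\le0$ and $\psi_\theta(z)\le-c\rho^2$. They also give $|\psi_\theta|\le C\rho^5$ on $\{\phi=K_3\}$, a set at positive distance from $z$. By (7) and (24),

$$c\rho^2\,\nu^+(\{z\})\le C\rho^{5/2}.$$

Letting $\rho\to0$, we see that $z$ is not an atom. Thus an atom requires $T(z)=K_2$, and (25) completes the proof. □

**Remarks:**

- Some restriction on $t^*$ in Theorem 1 is unavoidable. If $\phi/K_2>s_0'(\phi)$ on all of $[K_3,K_4]$, the mean of $\phi$ grows at a fixed positive rate, and no feasible state exists for large $t^*$.
- By the Weierstrass theorem, the open set in Theorem 2 contains polynomial targets. We do not claim that the perturbed optimal controls lie in $V$.
- Theorem 3 is proved for (CP) only. The borderline case $K_4/K_2=s_0'(K_4)$ and atoms at the lower bound $K_3$ are not treated here.

## References

[1] F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N, Comm. Partial Differential Equations **9** (1984), 271–312.

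[2] J. F. Bonnans, A. Hermant, Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints, Ann. Inst. H. Poincaré Anal. Non Linéaire **26** (2009), 561–598.

[3] E. Casas, Boundary control of semilinear elliptic equations with pointwise state constraints, SIAM J. Control Optim. **31** (1993), 993–1006.

[4] E. Casas, K. Chrysafinos, M. Mateos, Optimal control of a class of reaction-diffusion systems with pointwise state constraints, arXiv:2610.08114, 2026.

[5] E. Casas, M. Mateos, B. Vexler, New regularity results and improved error estimates for optimal control problems with state constraints, ESAIM Control Optim. Calc. Var. **20** (2014), 803–822.

[6] C. Christof, B. Vexler, New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints, ESAIM Control Optim. Calc. Var. **27** (2021), Article 4.

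[7] M. Fliess, J. Lévine, Ph. Martin, P. Rouchon, Flatness and defect of non-linear systems: introductory theory and examples, Internat. J. Control **61** (1995), 1327–1361.

[8] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, Princeton 1983.

[9] W. Horn, J. Sokołowski, J. Sprekels, Control problems with state constraints for the Penrose–Fife phase-field model, Preprint, 1995.

[10] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, Amer. Math. Soc., Providence 1968.

[11] O. Penrose, P. C. Fife, Thermodynamically consistent models of phase-field type for the kinetics of phase transitions, Physica D **43** (1990), 44–62.

[12] J.-C. Saut, B. Scheurer, Unique continuation for some evolution equations, J. Differential Equations **66** (1987), 118–139.

[13] J. Sprekels, S. Zheng, Optimal control problems for a thermodynamically consistent model of phase-field type for phase transitions, Adv. Math. Sci. Appl. **1** (1992), 113–125.
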